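# NEARLY MAXIMAL EXPRESSIVE POWER OF TENSOR-TRAIN NETWORKS WITH EQUAL TT-CORES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tensor-Train networks with equal TT-cores model recurrent networks whose layers share their weights. Almost all such networks of even depth $d$, input dimension $n$ and width $r$ are known to have CP-rank at least $\min\{n,r-1\}^{d/2}$. That bound comes from a matricization, and no matricization can give more than $n^{d/2}$. We prove that, for fixed $n$, the CP-rank is $n^{(1-o(1))d}$ as soon as $r/\sqrt d\to\infty$. This exponent is the largest possible. The bound holds for border rank, and it remains true when the rank-one summands are replaced by any algebraic model with $O(d)$ parameters. In this generality the width $\sqrt d$ is optimal. The main ingredient is a proof that matrices of size $6\sqrt{k+1}$ satisfy few polynomial identities of degree $k$.

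## 1 INTRODUCTION

A standard way to explain the success of deep networks is to bound from below the size of a shallow network that computes the same function. For networks built from sums and products, this size is the CP-rank of a tensor.

In 2016, Cohen, Sharir and Shashua used this correspondence to separate convolutional networks from shallow ones (Cohen et al., 2016). In 2018, Khrulkov, Novikov and Oseledets did the same for recurrent networks with independent weights in each layer, obtaining the bound $\min\{n,r\}^{d/2}$ (Khrulkov et al., 2018). They asked about shared weights, and Anonymous (n.d.) proved the bound $\min\{n,r-1\}^{d/2}$ in that case. This is the theorem we improve.

All these proofs estimate the rank of a matricization, as do related results on translation-invariant matrix product states (Gesmundo et al., 2018; Florido-Llinàs et al., 2024). They therefore stop at $n^{\lfloor d/2\rfloor}$. Arbitrary linear rank methods stop at $2^dn^{\lfloor d/2\rfloor}$ (Efremenko et al., 2018). Counting dimensions gives only $O(r^2/d)$.

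**Relevance.** A general tensor has CP-rank at least $n^{d-1}/d$, which is about the square of the known bounds. Those bounds thus leave open whether a small recurrent network is nearly as hard for shallow networks as an arbitrary function. They also say nothing about sums of slightly richer networks, since a single Tensor-Train of width $n$ can have a balanced matricization of full rank.

**Scientific novelty.** Theorem 3 gives a lower bound against sums of points of any variety, in terms of its dimension only. For almost all networks with equal cores it has these consequences.

- If $r\geqslant 24\,n^{\ell}\sqrt d$, where $\ell$ depends only on $\varepsilon$, and $d$ is large, then the CP-rank is at least $n^{(1-\varepsilon)d}$ (Corollary 7).
- For fixed $d$, the exponent of $\min\{n,r\}$ rises from $d/2$ to $\lfloor 2d/3\rfloor$ (Corollary 8).
- For fixed $n$ and $r\geqslant24n\sqrt d$, a model with at most $cr^2$ parameters needs $r^{-2}2^{\Omega(d/\log r)}$ summands to reproduce the network. The network itself has $O(r^2)$ parameters, so this threshold is sharp up to a constant (Corollary 9).

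Our theorem does not cover $r=o(\sqrt d)$. Proposition 10 explains the obstacle in that range.

## 2 MAIN RESULT

Throughout, $n,d\geqslant2$ and $[n]=\{1,\ldots,n\}$.

### 2.1 THE HYPOTHESES SPACE

Following Cohen et al. (2016), we fix features $f_1,\ldots,f_n$ and consider score functions

$$\sum_{i_1,\ldots,i_d=1}^n\mathbf X^{i_1\ldots i_d}f_{i_1}(\boldsymbol x_1)\cdots f_{i_d}(\boldsymbol x_d).$$

An architecture is a way of parametrizing the coefficient tensor $\mathbf X$.

### 2.2 TENSOR DECOMPOSITIONS AND RANKS

The *CP-rank* of $\mathbf X$ is the least number of tensors $\boldsymbol v_1\otimes\cdots\otimes\boldsymbol v_d$ that add up to $\mathbf X$. It equals the least width of a shallow network with coefficient tensor $\mathbf X$.

We allow more general summands. A *model* is a Zariski closed set $\mathbb V\subset(\mathbb C^n)^{\otimes d}$, possibly reducible, that contains $0$. Let $\sigma_R(\mathbb V)$ be the Zariski closure of the set of sums of $R$ points of $\mathbb V$, and put

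$$\underline{\operatorname{rank}}_{\mathbb V}\mathbf X:=\inf\{R:\mathbf X\in\sigma_R(\mathbb V)\}.$$

A lower bound on this number also excludes arbitrarily accurate approximation by shorter sums.

The tensors of rank at most one form a model of dimension $d(n-1)+1\leqslant dn$. Its rank is the complex *border rank*, which is at most the real CP-rank. More generally, an architecture whose tensor depends polynomially or semialgebraically on $p$ parameters lies in a model of dimension at most $p$.

### 2.3 TENSOR-TRAIN NETWORKS AND KNOWN BOUNDS

A *Tensor-Train* of width $r$ (Oseledets, 2011) has entries

$$\mathbf X^{i_1\ldots i_d}=\mathbf G_1^{i_1}\mathbf G_2^{i_2}\cdots\mathbf G_d^{i_d}.$$

Here $\mathbf G_1^i\in\mathbb R^{1\times r}$, $\mathbf G_d^i\in\mathbb R^{r\times1}$, and the other factors are real $r\times r$ matrices. Such a tensor corresponds to a recurrent network with bilinear layers. We write $\mathbb M_{n,r}$ for the set of these tensors, and $\mathbb M^{eq}_{n,r}$ for the subset with $\mathbf G_2=\cdots=\mathbf G_{d-1}$. The latter has $nr^2+2nr$ parameters.

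We say that a property holds for *almost all* tensors of one of these sets if it holds outside the zeros of a polynomial that does not vanish on the whole set. The exceptional cores then have Lebesgue measure zero. Both sets have irreducible Zariski closure, so the exceptional tensors form a set of smaller dimension and have measure zero as well.

**Theorem 1** (Khrulkov et al., 2018)**.** *For even $d$, almost all tensors in $\mathbb M_{n,r}$ have CP-rank at least $\min\{n,r\}^{d/2}$.*

**Theorem 2** (Anonymous, n.d.)**.** *For even $d$, almost all tensors in $\mathbb M^{eq}_{n,r}$ have CP-rank at least $\min\{n,r-1\}^{d/2}$.*

### 2.4 TENSOR-TRAIN NETWORKS WITH EQUAL TT-CORES

**Theorem 3.** *Let $\ell\geqslant1$ be an integer, let $k=\lceil d/(2\ell+1)\rceil$, and suppose that*

$$r\geqslant24\,n^\ell\sqrt{k+1}.\tag{1}$$

*Let $\mathbb V$ be a model of dimension at most $p$. Then almost all $\mathbf X\in\mathbb M^{eq}_{n,r}$ satisfy*

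$$\underline{\operatorname{rank}}_{\mathbb V}\mathbf X\ \geqslant\ \frac{n^d}{2\binom{p+k}{k}}.\tag{2}$$

We will find a family of tensors with equal cores that has degree only $k$ in its parameters and yet spans at least half of the dimensions of the tensor space. Lemma 4 turns such a family into a lower bound, and Lemma 5 estimates its span.

The principle behind Lemma 4 is a higher-order form of Terracini's lemma (compare Ballico & Fontanari, 2005), and we claim no novelty for it. We include a proof because our family may lie in the singular locus of $\sigma_R(\mathbb V)$.

**Lemma 4** (span of a family of low degree)**.** *Let $\mathbb V$ be a model of dimension at most $p$. Let $\Psi:\mathbb C^P\to(\mathbb C^n)^{\otimes d}$ be a homogeneous polynomial map of degree $k$ with image in $\sigma_R(\mathbb V)$. Then the linear span of the image has dimension at most $R\binom{p+k}{k}$.*

*Proof.* Write $\Psi(\theta)=\sum_{|\mu|=k}\theta^\mu c_\mu$. The image and the vectors $c_\mu$ have the same span.

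Let $F$ be an algebraic closure of $\mathbb C(\theta_1,\ldots,\theta_P)$ and let $L=F((\epsilon))$. The ideal of $\sigma_R(\mathbb V)$ is the kernel of the pullback under the addition map on $\mathbb V^R$. Kernels commute with extension of scalars. Hence $\Psi(\theta)$, viewed as a point over $F$, lies in the closure of the set of sums of $R$ points of $\mathbb V(F)$.

We use the standard curve selection lemma. If $f:Z\to F^N$ is a morphism of affine varieties over an algebraically closed field and $x\in\overline{f(Z)}$, then some $z\in Z(F((\epsilon)))$ satisfies $f(z)\in x+\epsilon F[[\epsilon]]^N$. (For $x\notin f(Z)$, take a curve in $Z$ whose image has $x$ in its closure. Expand its coordinates at a point over $x$ of its smooth projective model. Compare Bürgisser et al., 1997, Chapter 20.) This gives $y_1,\ldots,y_R\in\mathbb V(L)$ with

$$y_1+\cdots+y_R=\Psi(\theta)+O(\epsilon).\tag{3}$$

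The derivations $\partial_i=\partial/\partial\theta_i$ extend to $F$, and then coefficientwise to $L$. We claim that for each $y\in\mathbb V(L)$, the vectors $\partial^\mu y$ with $|\mu|=k$ span an $L$-space of dimension at most $\binom{p+k}k$.

The field $\mathbb C(y)$ generated by the coordinates of $y$ has a transcendence basis $t_1,\ldots,t_{p'}$ with $p'\leqslant p$. Let $\delta_a=\partial/\partial t_a$ be the corresponding commuting derivations of $\mathbb C(y)$. On this field

$$\partial_i=\sum_a(\partial_it_a)\,\delta_a,$$

because the two sides agree on $\mathbb C(t_1,\ldots,t_{p'})$ and the remaining extension is separable algebraic. Let $U_s$ be the $L$-span of the vectors $\delta^\nu y$ with $|\nu|\leqslant s$. The Leibniz rule gives $\partial_iU_s\subset U_{s+1}$. Hence every $\partial^\mu y$ lies in $U_k$, and $\dim U_k\leqslant\binom{p+k}k$. This proves the claim.

It follows that the matrix with columns $\partial^\mu(y_1+\cdots+y_R)$, $|\mu|=k$, has rank at most $R\binom{p+k}k$. By (3), its entries lie in $F[[\epsilon]]$, and at $\epsilon=0$ its columns are $\mu!\,c_\mu$. Setting $\epsilon=0$ cannot increase the rank. □

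The remaining difficulty is weight sharing. One could make $k$ parts of the network independent by storing a counter in the hidden state, but this multiplies the width by $k$. The next lemma lets us multiply it by $O(\sqrt k)$ instead.

Its proof starts from the description of trace identities due to Razmyslov (1974) and Procesi (1976). The link between matrix identities and the span of uniform matrix product states appears in Navascués & Vértesi (2018); see also De Lazzari et al. (2022). In the physics of matrix models it has been observed that trace relations of $h\times h$ matrices begin to affect state counting at degree of order $h^2$ (Berenstein & Yan, 2023). We need a non-asymptotic statement for identities without traces.

**Lemma 5** (few identities)**.** *Let $D\geqslant8$, $k\geqslant1$ and $h=\lfloor6\sqrt{k+1}\rfloor$. Let $I$ be the space of all $c\in(\mathbb C^D)^{\otimes k}$ such that*

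$$\sum_{z\in[D]^k}c_z\,M_{z_1}\cdots M_{z_k}=0\quad\text{for all }M_1,\ldots,M_D\in\mathbb C^{h\times h}.\tag{4}$$

*Then $\dim I\leqslant D^k/2$.*

*Proof.* Put $K=k+1$ and $W=(\mathbb C^D)^{\otimes k}$. Let $\rho$ be the action of the group algebra $\mathbb C[S_K]$ on $(\mathbb C^h)^{\otimes K}$ by permutation of the factors, and let $J=\ker\rho$.

*Step 1: $J$ is small.* By Schur–Weyl duality, $J$ is the sum of the blocks $\operatorname{End}(S^\lambda)$ over the partitions $\lambda$ of $K$ with more than $h$ rows. By the theorem of Schensted (1961), its dimension is the number of permutations in $S_K$ with a decreasing subsequence of length $h+1$. The union bound and the inequality $h+1>6\sqrt K$ give

$$\frac{\dim J}{K!}\leqslant\binom K{h+1}\frac1{(h+1)!}\leqslant\left(\frac{e^2K}{(h+1)^2}\right)^{h+1}\leqslant4^{-(h+1)}\leqslant2^{-12\sqrt K}.\tag{5}$$

*Step 2: $I$ embeds in $(J\otimes W)^{S_k}$.* Here $S_k\subset S_K$ is the stabilizer of $K$. It acts on $\mathbb C[S_K]$ by conjugation, and on $W$ by $(gc)_w=c_{w\circ g}$. Let $\gamma$ be the $K$-cycle for which

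$$\operatorname{tr}\big(\rho(\gamma)\,Y_1\otimes\cdots\otimes Y_K\big)=\operatorname{tr}(Y_1\cdots Y_K).$$

For $c\in W$ define the invariant element

$$\iota(c)=\sum_{g\in S_k}g\gamma g^{-1}\otimes gc.$$

The centralizer of $\gamma$ consists of its powers and meets $S_k$ trivially. So the conjugates $g\gamma g^{-1}$ are distinct, and $\iota$ is injective.

The coefficient in $\iota(c)$ of the basis vector of $W$ indexed by $w\in[D]^k$ is $a_w=\sum_gc_{w\circ g}\,g\gamma g^{-1}$. It satisfies

$$\operatorname{tr}\big(\rho(a_w)\,Y_1\otimes\cdots\otimes Y_K\big)=\operatorname{tr}\Big(\sum_{g\in S_k}c_{w\circ g}\,Y_{g(1)}\cdots Y_{g(k)}\,Y_K\Big).\tag{6}$$

Now let $c\in I$. Substitute $M_x=\sum_{j:\,w_j=x}s_jY_j$ in (4) and take the coefficient of $s_1\cdots s_k$. This gives $\sum_gc_{w\circ g}Y_{g(1)}\cdots Y_{g(k)}=0$. So (6) vanishes for all $Y_1,\ldots,Y_K$, which means that $a_w\in J$. Thus $\iota(I)\subset(J\otimes W)^{S_k}$.

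*Step 3: counting invariants.* For $g\in S_k$, let $t(g)$ be $k$ minus the number of cycles of $g$ on $[k]$. The character of $W$ is $D^{k-t(g)}$. The character of $J$ is $\chi_J(g)=\sum_\lambda\chi_\lambda(g)^2$, with $\lambda$ as in Step 1. By Step 2,

$$\frac{\dim I}{D^k}\leqslant\frac1{k!}\sum_{g\in S_k}\chi_J(g)\,D^{-t(g)}.\tag{7}$$

We have $\chi_J(g)\leqslant\dim J$. The characters $\chi_\lambda$ are real, so column orthogonality also gives

$$\chi_J(g)\leqslant|Z_{S_K}(g)|\leqslant K\,|Z_{S_k}(g)|,\tag{8}$$

where $Z$ denotes the centralizer. Let $\tau=\lceil\log_4K\rceil\geqslant1$, so that $K\leqslant4^\tau$ and $\sqrt K>2^{\tau-1}$. We split the sum in (7) at $\tau$.

- *Terms with $t(g)\leqslant\tau$.* A permutation with $t(g)=t$ is a product of $t$ transpositions, so there are at most $(K^2/2)^t$ of them. By (5) and $D\geqslant8$, these terms contribute at most
$$K\,2^{-12\sqrt K}\sum_{t=0}^\tau\Big(\frac{K^2}{16}\Big)^t\leqslant2^{2\tau-6\cdot2^\tau}(\tau+1)\,2^{(4\tau-4)\tau}\leqslant2^{4\tau^2-\tau-6\cdot2^\tau}\leqslant\frac18.$$
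We used $\tau+1\leqslant2^\tau$ and $4\tau^2\leqslant5\cdot2^\tau$.

- *Terms with $t(g)>\tau$.* Subtracting one from every cycle length maps the conjugacy classes of $S_k$ with $t(g)=t$ injectively to partitions of $t$. So there are at most $2^t$ such classes. By (8), each contributes at most $KD^{-t}$. The total is at most
$$K\sum_{t>\tau}4^{-t}=\frac{K\,4^{-\tau}}3\leqslant\frac13.$$

Since $\frac18+\frac13<\frac12$, the lemma follows. □

*Proof of Theorem 3.* Put $m=2\ell+1$, $D=n^m\geqslant8$ and $h=\lfloor6\sqrt{k+1}\rfloor$. We identify $[D]$ with the set of words of length $m$ over $[n]$. Given complex $h\times h$ matrices $M=(M_z)_{z\in[D]}$, we build one core that reads a word $z$ letter by letter and applies $M_z$. As in Anonymous (n.d.), a distinguished state marks the boundaries between blocks of letters.

Let $Q$ consist of symbols $w^+$ and $w^-$ for all words $w$ over $[n]$ of length at most $\ell$. The two symbols of the empty word are identified and denoted by $o$. Then $|Q|<4n^\ell$, so $h|Q|\leqslant r$ by (1).

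For $x\in[n]$, let $A_x$ be the matrix with $h\times h$ blocks indexed by $Q\times Q$, given by

$$
\begin{aligned}
A_x[w^+,(wx)^+]&=I_h&&\text{for }|w|<\ell,\\
A_x[w^+,u^-]&=M_{wxu}&&\text{for }|w|=|u|=\ell,\\
A_x[(xu)^-,u^-]&=I_h&&\text{for }|u|<\ell.
\end{aligned}
$$

All other blocks are zero, and we pad $A_x$ with zeros to size $r\times r$. For a word $v=x_1\ldots x_j$ write $A_v=A_{x_1}\cdots A_{x_j}$. Let $E$ be the $h\times r$ matrix with $I_h$ in block $o$ and zeros elsewhere.

**Lemma 6** (reading one block)**.** *For every word $z$ of length $m$ we have $EA_z=M_zE$.*

*Proof.* Write $z=wxu$ with $|w|=|u|=\ell$. The only non-zero block of $EA_w$ is $I_h$, at $w^+$. Hence $EA_{wx}$ has the block $M_{wxu'}$ at $(u')^-$ for each $u'$ of length $\ell$, and zeros elsewhere. Multiplication by $A_u$ moves the block at $u^-$ to $o$ and annihilates the others. □

Let $\boldsymbol e$ be the first row of $E$. Define a tensor $\Phi(M)$ of order $mk$ by

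$$\Phi(M)^{z_1\ldots z_k}:=\boldsymbol eA_{z_1}\cdots A_{z_k}\boldsymbol e^\top=(M_{z_1}\cdots M_{z_k})_{11},\qquad z_j\in[n]^m.$$

The second equality is Lemma 6. In particular, $\Phi$ is homogeneous of degree $k$ in $M$.

Suppose that a linear functional $c$ vanishes on every $\Phi(M)$, and let $f_c(M)$ denote the left side of (4). Then $f_c(M)_{11}=0$ for all $M$. Conjugating all $M_z$ simultaneously gives $\alpha f_c(M)\beta=0$ for every row $\alpha$ and column $\beta$ with $\alpha\beta=1$. By scaling and continuity, $f_c(M)=0$, so $c\in I$. By Lemma 5, the tensors $\Phi(M)$ span a space of dimension at least $n^{mk}/2$.

For a word $v$ of length $mk-d$, let $\Psi_v(M)$ be the slice of $\Phi(M)$ whose last indices are fixed to $v$. The span of the image of $\Phi$ embeds in the direct sum of the spans of the images of these $n^{mk-d}$ maps. So we can fix $v$ such that the tensors $\Psi_v(M)$ span a space of dimension at least $n^d/2$.

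Each $\Psi_v(M)$ is a complex Tensor-Train of order $d$ with equal inner cores:

$$\mathbf G_1^i=\boldsymbol eA_i,\qquad\mathbf G_2^i=\cdots=\mathbf G_{d-1}^i=A_i,\qquad\mathbf G_d^i=A_iA_v\boldsymbol e^\top.$$

Let $R$ be the largest integer strictly smaller than the right side of (2). By Lemma 4, some $\Psi_v(M)$ lies outside $\sigma_R(\mathbb V)$. Hence there is a polynomial $H$ that vanishes on $\sigma_R(\mathbb V)$ and for which $H\circ\Psi_v$ is not the zero polynomial. Then $H(\Psi_v(M))\ne0$ for some real $M$, so $H$ does not vanish on all of $\mathbb M^{eq}_{n,r}$. Every $\mathbf X$ with $H(\mathbf X)\ne0$ satisfies (2). □

## 3 CONSEQUENCES AND SHARPNESS

We now evaluate (2) using the inequality $\binom{p+k}k\leqslant\big(e(1+p/k)\big)^k$. As before, $m=2\ell+1$. Since $k+1\leqslant d$, condition (1) holds whenever $r\geqslant24n^\ell\sqrt d$.

### 3.1 COMPARISON WITH SHALLOW NETWORKS

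If $p\leqslant adn$ with $a\geqslant1$, then $1+p/k\leqslant2amn$, and (2) gives

$$\underline{\operatorname{rank}}_{\mathbb V}\mathbf X\geqslant\frac{n^d}{2\,(2eamn)^{\lceil d/m\rceil}}.\tag{9}$$

For shallow networks we may take $a=1$.

**Corollary 7.** *For all $\varepsilon>0$ and $a\geqslant1$ there are $\ell$ and $d_0$ with the following property. Let $n\geqslant2$, $d\geqslant d_0$ and $r\geqslant24n^\ell\sqrt d$, and let $\mathbb V$ be a model of dimension at most $adn$. Then almost all $\mathbf X\in\mathbb M^{eq}_{n,r}$ satisfy*

$$\underline{\operatorname{rank}}_{\mathbb V}\mathbf X\geqslant n^{(1-\varepsilon)d}.$$

*In particular, if $n$ is fixed, $d\to\infty$ and $r/\sqrt d\to\infty$, then almost all $\mathbf X\in\mathbb M^{eq}_{n,r}$ have CP-rank and border rank $n^{(1-o(1))d}$.*

*Proof.* Choose $\ell$ so that $1+\log_2(2eam)\leqslant\varepsilon m/2$. The base-$n$ logarithm of the denominator in (9) is then at most $1+\varepsilon(d+m)/2$. This is at most $\varepsilon d$ once $d\geqslant m+2/\varepsilon$. The last statement follows because every tensor has CP-rank at most $n^{d-1}$. □

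The case $a=s^2$ covers sums of Tensor-Train networks of width $s$ with unequal cores, each of which may read the inputs in its own order. Indeed, a finite union of models of dimension at most $dns^2$ is again such a model.

The next statement applies when the width is comparable to $n$ or smaller.

**Corollary 8.** *Let $q=\min\{n,\lfloor r/(24\sqrt d)\rfloor\}$ and suppose that $q\geqslant2$. Then almost all $\mathbf X\in\mathbb M^{eq}_{n,r}$ have border rank, and hence CP-rank, at least*

$$\tfrac12\,(6e)^{-\lceil d/3\rceil}\,q^{\lfloor2d/3\rfloor}.$$

*Proof.* Restricting all indices to $[q]$ maps $\mathbb M^{eq}_{n,r}$ onto $\mathbb M^{eq}_{q,r}$ and does not increase border rank. Apply (9) with $q$ in place of $n$, $\ell=1$ and $a=1$. □

For example, at depth $16$ and with $r=n\to\infty$, the bound $(n-1)^8$ of Theorem 2 becomes $\Omega(n^{10})$.

### 3.2 COMPARISON WITH ARBITRARY SMALLER MODELS

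**Corollary 9.** *Let $r\geqslant24n\sqrt d$, and let $\mathbb V$ be a model of dimension $p\leqslant r^2/(20000\,n)$. Then almost all $\mathbf X\in\mathbb M^{eq}_{n,r}$ satisfy*

$$\underline{\operatorname{rank}}_{\mathbb V}\mathbf X\geqslant r^{-2}\,2^{\,d/(3\log_nr)}.$$

*Proof.* Take the largest $\ell\geqslant1$ for which (1) holds. The condition fails for $\ell+1$, and $k$ does not increase with $\ell$. Therefore

$$r^2<576\,(k+1)\,n^{2\ell+2}\leqslant1152\,k\,n^{m+1}.$$

So $p/k\leqslant0.0576\,n^m$. Since $n^m\geqslant8$, we get $e(1+p/k)\leqslant e\,(0.125+0.0576)\,n^m<n^m/2$. The right side of (2) is thus at least

$$2^{k-1}n^{d-mk}\geqslant2^{k-1}n^{-2\ell}\geqslant2^kr^{-2}.$$

Finally, $k\geqslant d/(3\ell)\geqslant d/(3\log_nr)$. □

The Zariski closure of $\mathbb M^{eq}_{n,r}$ is itself a model. It has dimension at most $nr^2+2nr$, and a single summand from it suffices. So for fixed $n$ and $24n\sqrt d\leqslant r\leqslant d^{O(1)}$, the dimension allowed in Corollary 9 is optimal up to a constant factor. The same model shows that the first assertion of Corollary 7 fails when $r^2+2r\leqslant ad$ and $\varepsilon<1$. Hence the factor $\sqrt d$ in it cannot be lowered.

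### 3.3 NARROWER NETWORKS

For CP-rank alone, we do not know whether the exponent $1/2$ can be exceeded when $r=o(\sqrt d)$. A positive answer would have the following consequence.

**Proposition 10.** *Fix $n$ and $\varepsilon>0$, and let $r=o(\sqrt d)$. Suppose that for all large $d$ some tensor in $\mathbb M^{eq}_{n,r}$ has CP-rank at least $n^{(1/2+\varepsilon)d}$. Then there are integer tensors with all mode sizes $n$ and with $N\to\infty$ entries, each computable in time $N^{o(1)}$, whose CP-rank is at least $N^{1/2+\varepsilon-o(1)}$.*

*Proof.* Expand $\mathbf X=\sum_\mu\theta^\mu\mathbf C_\mu$ in the $P=nr^2+2nr=o(d)$ entries $\theta$ of the cores. There are at most $T=\binom{P+d}{P}=2^{o(d)}$ monomials. By subadditivity, some $\mathbf C_\mu$ has CP-rank at least $n^{(1/2+\varepsilon)d}/T$.

Stack all the integer tensors $\mathbf C_\mu$ along $\lceil\log_nT\rceil=o(d)$ new modes, padding with zeros. The result has $N=n^{d+o(d)}$ entries, and its rank is at least that of each slice. An entry is found by multiplying $d$ matrices of polynomials, which takes time polynomial in $d$ and $T$. □

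To our knowledge, no such explicit tensors are known over $\mathbb R$ or $\mathbb C$; see Alexeev et al. (2011) and the recent discussion in Narayanan (2026).

## REFERENCES

Boris Alexeev, Michael Forbes, and Jacob Tsimerman. Tensor rank: some lower and upper bounds. *IEEE Conference on Computational Complexity*, 2011.

Anonymous. Expressive power of Tensor-Train networks with equal TT-cores. Manuscript under double-blind review, n.d.

Edoardo Ballico and Claudio Fontanari. A Terracini lemma for osculating spaces with applications to Veronese surfaces. *Journal of Pure and Applied Algebra*, 195, 2005.

David Berenstein and Kai Yan. The endpoint of partial deconfinement. *Journal of High Energy Physics*, 2023.

Peter Bürgisser, Michael Clausen, and M. Amin Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

Nadav Cohen, Or Sharir, and Amnon Shashua. On the expressive power of deep learning: A tensor analysis. *Conference on Learning Theory*, 2016.

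Claudia De Lazzari, Harshit J. Motwani, and Tim Seynnaeve. The linear span of uniform matrix product states. arXiv:2204.10363, 2022.

Klim Efremenko, Ankit Garg, Rafael Oliveira, and Avi Wigderson. Barriers for rank methods in arithmetic complexity. *Innovations in Theoretical Computer Science*, 2018.

Marta Florido-Llinàs, Álvaro M. Alhambra, Rahul Trivedi, Norbert Schuch, David Pérez-García, and J. Ignacio Cirac. The product structure of MPS-under-permutations. arXiv:2410.19541, 2024.

Fulvio Gesmundo, J. M. Landsberg, and Michael Walter. Matrix product states and the quantum max-flow/min-cut conjectures. arXiv:1801.09106, 2018.

Valentin Khrulkov, Alexander Novikov, and Ivan Oseledets. Expressive power of recurrent neural networks. *International Conference on Learning Representations*, 2018. arXiv:1711.00811.

Anand Kumar Narayanan. Arithmetic circuit lower bounds from sumset expansion. arXiv:2607.15848, 2026.

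Miguel Navascués and Tamás Vértesi. Bond dimension witnesses and the structure of homogeneous matrix product states. *Quantum*, 2, 2018. arXiv:1509.04507.

Ivan Oseledets. Tensor-train decomposition. *SIAM Journal on Scientific Computing*, 33(5), 2011.

Claudio Procesi. The invariant theory of $n\times n$ matrices. *Advances in Mathematics*, 19, 1976.

Yu. P. Razmyslov. Trace identities of full matrix algebras over a field of characteristic zero. *Mathematics of the USSR-Izvestiya*, 8, 1974.

Craige Schensted. Longest increasing and decreasing subsequences. *Canadian Journal of Mathematics*, 13, 1961.
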